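# Heterogeneity Can Cancel Across Levels: Tight Error Bounds for Byzantine-Resilient Federated Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated bilevel optimization with a fraction $\delta$ of Byzantine clients, the best known asymptotic error is $O(\delta(\zeta_f^2+\zeta_g^2))$, where $\zeta_f$ and $\zeta_g$ measure upper- and lower-level heterogeneity. This bound is optimal in the worst case, but it also charges for disagreements that do not affect the solution. We show that, to first order, the two levels matter only through one *net heterogeneity* $\zeta_\star$, which is $O(\zeta_f+\zeta_g)$ and can vanish. Suppose that the losses are sufficiently smooth, the lower level is strongly convex, $\delta$ is bounded away from $1/2$, $\delta\zeta_g^2\le1$, and $\zeta_\star\le\zeta_f+\zeta_g$. Then the minimax squared hypergradient norm is

$$\Theta\Big(\delta\zeta_\star^2+\delta^2\zeta_g^4+\delta^{5/2}\zeta_g^2\min\{\sqrt\delta,\ \zeta_f+\zeta_g\}\Big).$$

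A single-loop algorithm that tracks two Jacobians attains this rate. Its aggregator uses exhaustive search in general, and a polynomial-time aggregator suffices when $\zeta_f+\zeta_g\ge\sqrt\delta$. We also show that the BR-FedBi family cannot attain the rate with any deterministic robust aggregator that is equivariant under translation and scaling. For strongly convex hyper-objectives, we prove a lower bound for each individual problem.

## 1 Introduction

Federated bilevel optimization covers tasks such as hyperparameter tuning and representation learning, in which one shared model is trained inside another optimization problem. When only an unknown set $\mathcal H$ of clients is honest, the task is

$$\min_{x\in\mathbb R^p}\Phi_{\mathcal H}(x)=f_{\mathcal H}(x,y^\star(x)),\qquad y^\star(x)=\arg\min_{y\in\mathbb R^q}g_{\mathcal H}(x,y),\tag{1}$$

where $f_{\mathcal H}$ and $g_{\mathcal H}$ average the honest losses $f_i$ and $g_i$.

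Li, Song and Cao (2026) gave the lower bound $\Omega(\delta(\zeta_f^2+\zeta_g^2))$ on $\|\nabla\Phi_{\mathcal H}(\hat x)\|^2$. They matched it with a momentum variant of their single-loop method BR-FedBi. In this bound the heterogeneities of the two levels add. However, clients can prefer different models $y$ and still agree on $x$. Their lower-level differences may be irrelevant to the upper level, or may be offset by their upper-level differences.

This raises two questions: *(i) Which part of the heterogeneity can attackers exploit? (ii) What error remains when that part vanishes?* Under the assumptions of Section 2, our answers are as follows.

- **A refined lower bound.** Every algorithm pays $\delta\zeta_\star^2$ plus an explicit higher-order remainder. Without higher-order smoothness, it pays $\delta\zeta_g^2$ even when $\zeta_\star=0$ (Theorem 1).
- **A limitation of BR-FedBi.** For each equivariant aggregator with robustness coefficient $\kappa=O(\delta)$ and $\kappa\zeta_g^2\le1$, the BR-FedBi family can stall at error $\Omega(\delta\zeta_g^2)$ on a problem that any honest client could solve alone (Theorem 2).
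- **A matching single-loop algorithm.** Combining each client's three messages before aggregation attains the lower bound, with messages of size $O(pq)$ (Theorem 3 and Corollary 1).
- **Optimality on individual problems.** For strongly convex $\Phi_{\mathcal H}$ and small $\delta+\sqrt\delta\zeta_g$, the algorithm matches a two-point lower bound at every problem, up to constants and the remainder (Theorem 4).

### 1.1 Related Work

**Asymptotic error in Byzantine-resilient learning.** Karimireddy et al. (2022) proved the single-level bound $\Omega(\delta\zeta^2)$ by a two-scenario argument, which we also use. Allouah et al. (2023) attained it by nearest-neighbor mixing, and Ruan et al. (2026) gave tight bounds for robust SGD in terms of $\kappa$. Liu et al. (2021) related the achievable error to the effect of deleting clients. Toso et al. (2026) removed the heterogeneity bias in realizable representation learning by personalizing the heads. In (1), the lower-level model remains shared.

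**Hypergradient correction.** Single-loop tracking of an adjoint variable follows Dagréou et al. (2022). Newton-type corrections can make the hypergradient error quadratic in the lower-level error (Ye et al., 2024; see also Dong et al., 2025). El Khoury et al. (2026) constructed a doubly robust hypergradient score for conditional-moment problems. Our correction uses the same ideas, namely influence functions (Hampel, 1974) and Neyman orthogonality (Chernozhukov et al., 2018). With attackers, we must also control how the corrected messages vary across clients.

The closest work is Li et al. (2026), which improved on the sub-loop method of Abbas et al. (2024). Its error bound corresponds to the extreme case $\zeta_\star\asymp\zeta_f+\zeta_g$ of ours.

## 2 Preliminaries

### 2.1 Problem Statement

There are $n$ clients. Of these, $b=\delta n\ge1$ may collude and send arbitrary messages, where $\delta\le\delta_0<1/2$. Put $h=|\mathcal H|=n-b$ and $\alpha=b/h\in[\delta,2\delta]$. The *error* of an output $\hat x$ is $\mathbb E\|\nabla\Phi_{\mathcal H}(\hat x)\|^2$. The *asymptotic error* is its limit superior as the number of rounds grows.

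Vectors carry the Euclidean norm, and matrices and tensors the operator norm. For a family $m=(m_i)$, let $m_S$ be its average over $S$, and let

$$\operatorname{dis}_S(m)^2=\frac1{|S|}\sum_{i\in S}\|m_i-m_S\|^2,\qquad\operatorname{dis}=\operatorname{dis}_{\mathcal H}.$$

We write $\Phi_S$ for the hyper-objective of the pair $(f_S,g_S)$.

**Definition 1 ($(\delta,\kappa)$-robustness; Allouah et al., 2023).** A rule $\mathrm{AGG}$ on $n$ vectors is $(\delta,\kappa)$-robust if $\|\mathrm{AGG}(m)-m_S\|^2\le\kappa\operatorname{dis}_S(m)^2$ for all inputs and all $S$ of size $h$.

Allouah et al. show that necessarily $\kappa\ge b/(n-2b)$.

The messages of BR-FedBi are the partial gradients of $\mathcal L_i(x,y,z)=f_i(x,y)+\langle z,\nabla_yg_i(x,y)\rangle$:

$$D_{x,i}=\nabla_x\mathcal L_i,\qquad D_{y,i}=\nabla_z\mathcal L_i=\nabla_yg_i,\qquad D_{z,i}=\nabla_y\mathcal L_i=\nabla_yf_i+\nabla^2_{yy}g_i\,z.$$

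The server updates each $\diamond\in\{x,y,z\}$ by $\diamond\leftarrow\diamond-\eta_\diamond\mathrm{AGG}(D_\diamond)$ and projects $z$ onto a ball centered at zero. The variants BR-FedBiM and BR-FedBiP aggregate local momenta and variance-reduced estimates instead.

### 2.2 Assumptions

Fix $L\ge2\mu>0$, and let $\partial$ denote the derivative in $(x,y)$. The conditions below apply to all honest clients and all $(x,y)$.

**Assumption 1 (Lipschitz continuity).** $\|\nabla_yf_i\|\le L$, and $\nabla f_i$, $\nabla g_i$ and $\partial\nabla_yg_i$ are $L$-Lipschitz.

**Assumption 2 (Strong convexity).** Each $g_i$ is $\mu$-strongly convex in $y$, and $\Phi_{\mathcal H}$ is bounded below.

**Assumption 3 (Higher-order smoothness).** $\nabla^2f_i$ and $\partial^2\nabla_yg_i$ are $L$-Lipschitz.

**Assumption 4 (Dissimilarity).** $\operatorname{dis}(\nabla f)\le\zeta_f$, $\operatorname{dis}(\nabla_yg)\le\zeta_g$ and $\operatorname{dis}(\partial\nabla_yg)\le\zeta_g$.

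These correspond to Assumptions 1, 2, 6 and 4 of Li et al., with their Assumption 6 imposed on each honest client. Throughout, we assume $\delta\zeta_g^2\le1$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,O,\Omega,\Theta$ depend only on $\mu,L,\delta_0$.

Let $z^\star(x)$ solve $D_{z,\mathcal H}(x,y^\star(x),z)=0$. Let $Y^\star,Z^\star\in\mathbb R^{q\times p}$ be the Jacobians of $y^\star,z^\star$.

**Definition 2 (Net contribution).** Put $\ell_i(x)=\mathcal L_i(x,y^\star(x),z^\star(x))$. The net contribution of client $i$ is

$$\psi_i(x)=\nabla\ell_i(x)=D_{x,i}+Y^{\star\top}D_{z,i}+Z^{\star\top}D_{y,i},\tag{2}$$

with the messages evaluated at $(x,y^\star,z^\star)$.

Since $\ell_{\mathcal H}=\Phi_{\mathcal H}$, we have $\psi_{\mathcal H}=\nabla\Phi_{\mathcal H}$. The difference $\psi_i-\psi_{\mathcal H}$ is the first-order influence of client $i$ on the hypergradient; see (12).

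**Assumption 5 (Net heterogeneity).** $\operatorname{dis}(\psi(x))\le\zeta_\star$ for all $x$.

By (2) and Lemma 1, $\psi_i$ is the image of $(\nabla f_i,\nabla_yg_i,\partial\nabla_yg_i)$ under a bounded linear map common to all clients. Assumption 5 therefore always holds with some $\zeta_\star\lesssim\zeta_f+\zeta_g$. The value can be much smaller.

- If $f_i=f$ and $g_i=g-\langle c_i,y\rangle$, then $\psi_i-\psi_{\mathcal H}=-Z^{\star\top}(c_i-c_{\mathcal H})$. Offsets with covariance $(\zeta_g^2/q)I$ give $\zeta_\star^2\lesssim(p/q)\zeta_g^2$.
- If $f_i=f(x,y-c_i)$ and $g_i=g(x,y-c_i)$, the two levels offset each other. For quadratic $f,g$ (which are Lipschitz only on bounded sets), the condition $D_{z,\mathcal H}=0$ makes $\ell_i-\ell_{\mathcal H}$ constant, so $\zeta_\star=0$.

## 3 Lower Bounds for Asymptotic Error

Define the remainder

$$\mathcal R=\delta^2\zeta_g^4+\delta^{5/2}\zeta_g^2\min\{\sqrt\delta,\ \zeta_f+\zeta_g\}.$$

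The first bound holds even if clients transmit their entire loss functions. All proofs are in the appendices.

**Theorem 1.** *Let $\zeta_\star\le\zeta_f+\zeta_g$. For every possibly randomized algorithm, there are a problem satisfying Assumptions 1–5, with $p=1$ and $q=2$, and an attack such that*

$$\mathbb E\|\nabla\Phi_{\mathcal H}(\hat x)\|^2\gtrsim\delta\zeta_\star^2+\mathcal R.$$

*If Assumption 3 is dropped, the error is $\Omega(\delta\zeta_g^2)$ on some problem with $C^\infty$ losses and $\zeta_f=\zeta_\star=0$.*

**Remark 1.** Taking $\zeta_\star=\zeta_f+\zeta_g$ recovers the bound of Li et al. Their guarantee for BR-FedBiM does not use Assumption 3. The last statement shows that, in that generality, a small $\zeta_\star$ cannot remove the term $\delta\zeta_g^2$.

The second bound concerns the existing algorithms. Call a deterministic rule *equivariant* if $\mathrm{AGG}(\lambda m+a)=\lambda\mathrm{AGG}(m)+a$ for all $\lambda>0$ and all vectors $a$. Examples are Krum, the coordinate-wise median and trimmed mean, and their compositions with nearest-neighbor mixing.

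**Theorem 2.** *Let $\mathrm{AGG}$ be equivariant and $(\delta,\kappa)$-robust in every dimension, and let $\kappa\zeta_g^2\le1$. There are a problem satisfying Assumptions 1–5 with $\zeta_f=\zeta_\star=0$ and an attack with the following properties.*

1. *$\nabla\Phi_S=\nabla\Phi_{\mathcal H}$ for every nonempty $S\subseteq\mathcal H$.*
2. *BR-FedBi, BR-FedBiM and BR-FedBiP, started at the origin with exact derivatives and any step sizes, never move.*
3. *$\|\nabla\Phi_{\mathcal H}(0)\|^2\gtrsim\delta^2\zeta_g^2/\min\{\kappa,1\}$.*

*Such a problem also exists if BR-FedBi aggregates the concatenation of its three messages.*

**Remark 2.** For $\kappa=O(\delta)$, this error is $\Omega(\delta\zeta_g^2)$, while Section 4 achieves $O(\delta^2\zeta_g^4+\delta^3\zeta_g^2)$ on the same problem. For fixed $\delta$ and $\zeta_g\to0$, every such rule incurs $\Omega(\zeta_g^2)$, while the minimax error is $\Theta(\zeta_g^3)$.

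## 4 Single-Loop Orthogonalized Algorithm

### 4.1 Description of BR-OrthoBi

Robust aggregation is nonlinear, so it can destroy the cancellation in (2). Our algorithm, BR-OrthoBi, forms that combination before aggregating.

**Hypergradient estimation.** The server keeps $x$ and a state $s=(y,Y,z,Z)$ that tracks $s^\star(x)=(y^\star,Y^\star,z^\star,Z^\star)$. Client $i$ sends $D_{y,i}$, $D_{z,i}$ and

$$\begin{aligned}
D_{Y,i}&=\partial_xD_{y,i}+(\partial_yD_{y,i})Y,\\
D_{Z,i}&=\partial_xD_{z,i}+(\partial_yD_{z,i})Y+\nabla^2_{yy}g_i\,Z,\\
\Psi_i&=D_{x,i}+Y^\top D_{z,i}+Z^\top D_{y,i}.
\end{aligned}$$

**Aggregation.** We measure honest dispersion by two seminorms:

$$N_1(m)=\max_{T\subseteq\mathcal H,\,|T|\le b}\frac1h\Big\|\sum_{i\in T}(m_i-m_{\mathcal H})\Big\|,\qquad N_2(m)=\max_{T\subseteq\mathcal H,\,|T|\le b}\frac1h\sum_{i\in T}\|m_i-m_{\mathcal H}\|.$$

The triangle and Cauchy–Schwarz inequalities give

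$$N_1(m)\le N_2(m)\le\min\Big\{\sqrt\alpha\operatorname{dis}(m),\ 2\alpha\max_{i\in\mathcal H}\|m_i\|\Big\}.\tag{3}$$

Each seminorm has an associated rule.

- $\mathrm{AGG}_1$ returns $m_S$ for a set $S$ of size $h$ that minimizes $N_1$, computed with $S$ in place of $\mathcal H$. This is the resilience estimator of Steinhardt et al. (2018), implemented by exhaustive search.
- $\mathrm{AGG}_2$ finds an input $m_\circ$ minimizing $\sum_{i=1}^n\|m_i-m_\circ\|$ and averages the $h$ inputs nearest to it. This is one of the averages formed in nearest-neighbor mixing, and it needs $O(n^2)$ norm evaluations.

**Algorithm procedure.** Fix $j\in\{1,2\}$, choose any $x^0,y^0$, and initialize $Y,z,Z$ at zero. Let $\mathcal P_\rho(w)=\min\{1,\rho/\|w\|\}\,w$. In round $k$, the server collects the messages at $(x^k,s^k)$ and sets

$$\begin{aligned}
x^{k+1}&=x^k-\eta\,\mathrm{AGG}_j(\Psi),\\
y^{k+1}&=y^k-\tfrac1L\mathrm{AGG}_j(D_y),\\
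\diamond^{k+1}&=\mathcal P_\rho\big(\diamond^k-\tfrac1L\mathrm{AGG}_j(D_\diamond)\big),\qquad\diamond\in\{Y,z,Z\}.
\end{aligned}$$

The output $\hat x$ is uniform on $x^0,\dots,x^{K-1}$. The server needs no heterogeneity parameter.

### 4.2 Convergence Analysis

We allow inexact honest messages. Let $\nu_{k,i}$ be the sum of the norms of the errors in the five messages of client $i$ in round $k$. Put $\nu_k^2=\frac1h\sum_{i\in\mathcal H}\nu_{k,i}^2$, and suppose $\mathbb E\nu_k^2\le\nu^2$. Define

$$\varepsilon=\sqrt\delta\,\zeta_g,\qquad\theta_1=\varepsilon+\min\{\delta,\ \delta^{3/4}(\zeta_f+\zeta_g)^{1/2}\},\qquad\theta_2=\varepsilon+\delta.$$

Then $\varepsilon^2\theta_1^2\asymp\mathcal R$.

**Theorem 3.** *Suppose Assumptions 1–4 hold. There are $\rho,\eta>0$, depending only on $\mu,L,\delta_0$, such that BR-OrthoBi with $\mathrm{AGG}_j$ satisfies, under every attack,*

$$\mathbb E\|\nabla\Phi_{\mathcal H}(\hat x)\|^2\le\frac{128}{(1-2\delta)^2}\,\mathbb E\big[N_j(\psi(\hat x))^2\big]+O\Big(\varepsilon^2\theta_j^2+\nu^2+\frac{\Delta^0}K\Big),$$

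*where $\Delta^0=\Phi_{\mathcal H}(x^0)-\inf\Phi_{\mathcal H}+\|y^0-y^\star(x^0)\|^2+1$. Under Assumption 5, $N_j(\psi)^2\le2\delta\zeta_\star^2$.*

**Asymptotic error.** The coefficient of $\delta\zeta_\star^2$ does not involve $\mu$ or $L$. The remainder multiplies the previous term $\delta\zeta_g^2$ by $\theta_j^2\lesssim\delta\zeta_g^2+\delta^2$, however large $\zeta_f$ is.

**Stochastic oracles.** The columns of $D_Y,D_Z$ are directional derivatives of $D_y,D_z$, and these derivatives are Lipschitz for bounded $z$. Finite differences and mini-batching therefore make $\nu$ arbitrarily small with the unbiased, bounded-variance oracle of Li et al.

## 5 Achieving Optimal Byzantine Resilience

Theorems 1 and 3, with $K\to\infty$ and $\nu\to0$, determine the minimax error.

**Corollary 1.** *Let $\zeta_\star\le\zeta_f+\zeta_g$. Over problems satisfying Assumptions 1–5, the minimax asymptotic error is $\Theta(\delta\zeta_\star^2+\mathcal R)$. BR-OrthoBi attains it with $\mathrm{AGG}_1$. With $\mathrm{AGG}_2$, its asymptotic error is $O(\delta\zeta_\star^2+\delta^2\zeta_g^4+\delta^3\zeta_g^2)$, which is optimal whenever $\zeta_f+\zeta_g\ge\sqrt\delta$ or $\zeta_\star\ge\delta\zeta_g$.*

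The net contributions also govern individual problems. An algorithm can hard-code the answer to one problem, so we compare each problem with one neighbor, as in the two-point local minimax framework (Cai and Low, 2015).

**Theorem 4.** *Suppose Assumptions 1–4 hold and $\Phi_{\mathcal H}$ is $\lambda$-strongly convex with minimizer $x^\star$. Put $\omega=N_1(\psi(x^\star))$, and let constants also depend on $\lambda$.*

1. *One can replace at most $b$ honest clients by the average of the others so that every algorithm has error at least $c\omega^2-C\mathcal R$, under some attack, on the original or the new problem. The new problem satisfies Assumptions 1–4 with $\zeta_g$ doubled.*
2. *If $\theta_1\le c$, BR-OrthoBi with $\mathrm{AGG}_1$ has error $O(\omega^2+\mathcal R+\nu^2+\Delta^0/K)$ on the original problem.*

## 6 Conclusion

Under higher-order smoothness, the error $\delta(\zeta_f^2+\zeta_g^2)$ improves to $\delta\zeta_\star^2+\mathcal R$, and no further in these parameters. A single loop suffices, but changing the equivariant aggregator inside BR-FedBi does not. Our messages have size $O(pq)$, which suits problems with few upper-level variables. It remains open whether a single-loop method with messages of size $O(p+q)$, or a polynomial-time aggregator in all regimes, can attain the same bound. We have not optimized the sample complexity or the dependence of the remainder on $L/\mu$.

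## A General Lemma

**Lemma 1.** *Under Assumptions 1–3, $Y^\star,z^\star,Z^\star$ are bounded, and $s^\star$ and $\nabla\Phi_{\mathcal H}$ are Lipschitz, with constants depending only on $\mu,L$. The honest averages of $D_y,D_Y,D_z,D_Z$ vanish at $s^\star(x)$. The Lipschitz bound $L_\Phi$ for $\nabla\Phi_{\mathcal H}$ does not require Assumption 3.*

*Proof.* The equations $D_{y,\mathcal H}=0$ and $D_{z,\mathcal H}=0$ define $y^\star$ and $z^\star$. Implicit differentiation gives $D_{Y,\mathcal H}=0$ and $D_{Z,\mathcal H}=0$. In the last three equations, the unknown is multiplied by $\nabla^2_{yy}g_{\mathcal H}$, whose inverse is Lipschitz and has norm at most $1/\mu$.

In particular $\|Y^\star\|\le L/\mu$, so $y^\star$ is Lipschitz. Solving successively for $Y^\star,z^\star,Z^\star$ expresses each as a sum of products of bounded Lipschitz maps. Only $Z^\star$ uses Assumption 3. Finally, $\nabla\Phi_{\mathcal H}=\nabla_xf_{\mathcal H}+Y^{\star\top}\nabla_yf_{\mathcal H}$ is Lipschitz. ∎

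We take $\rho$ to be twice the common bound on $Y^\star,z^\star,Z^\star$. A state is *admissible* if $\|Y\|,\|z\|,\|Z\|\le\rho$. On admissible states, $D_y,D_Y,D_z,D_Z$ are Lipschitz in $s$, and the last three are bounded.

## B Lower Bound for All Algorithms (Theorem 1)

### B.1 Two Scenarios

Let $x\in\mathbb R$, $y=(y_1,y_2)$ and $\bar\mu=3\mu/2$. Let $\gamma\le1/2$ be a sufficiently small positive constant. For $j\in\{0,1\}$, a client of type $j$ holds

$$f^j=\gamma x^2+u+(j-\alpha)w,\qquad g^j=\frac{\bar\mu}2\|y\|^2+(j-\alpha)(\bar\mu ty_1+v).$$

The number $t\ge0$ and the functions $u,v,w$ are chosen below. They satisfy

$$u(x,0)=0,\qquad\nabla_yv(x,0)=0,\qquad v(0,y)=0.$$

Give $b$ clients type 1 and all others type 0, and let everyone follow the protocol. Put $\tau=\alpha t$.

**The first scenario.** The attackers are $b$ of the type-0 clients. Over the honest clients, $j-\alpha$ has mean zero and standard deviation at most $\sqrt\alpha$. Hence $y^\star=0$, $z^\star=-\nabla_yu(x,0)/\bar\mu$, and the hyper-objective is $\Phi_1=\gamma x^2$. Moreover,

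$$\ell^j(x)=\gamma x^2+(j-\alpha)\big[w(x,0)-t\,\partial_{y_1}u(x,0)\big].\tag{4}$$

**The second scenario.** The attackers are the type-1 clients, so all honest dissimilarities vanish. At $x=0$, we have $y^\star=(\tau,0)$ and $\nabla^2_{yy}g^0=\bar\mu I$. The hyper-objective $\Phi_2$ therefore satisfies

$$\Phi_2'(0)=\Big[\partial_xf^0+\frac\alpha{\bar\mu}\langle\nabla_yf^0,\partial_x\nabla_yv\rangle\Big]_{x=0,\ y=(\tau,0)}.\tag{5}$$

The output has the same distribution in both scenarios. By Lemma 1, every $x$ satisfies

$$|\Phi_2'(0)|\le|\Phi_2'(x)|+L_\Phi|x|=|\Phi_2'(x)|+\frac{L_\Phi}{2\gamma}|\Phi_1'(x)|.$$

Squaring and taking expectations shows that the error is $\Omega(\Phi_2'(0)^2)$ in one of the scenarios.

### B.2 The Hard Instances

Take $t=0$ in row (a), $t=\gamma\min\{\zeta_\star,\zeta_g\}/\sqrt\alpha$ in row (b), and $t=\gamma\zeta_g/\sqrt\alpha$ otherwise. Then $\tau\le1$. Let $r=\min\{1,\zeta^{1/2}\alpha^{-1/4}\}$, with $\zeta=\zeta_f$ in (d) and $\zeta=\zeta_g$ in (e).

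Unlisted functions are zero. A row with a zero denominator is omitted, since the bound it would supply is zero. The last column follows from (5).

| Row | Functions | $\lvert\Phi_2'(0)\rvert$ |
|---|---|---|
| (a) | $w=\min\{\zeta_\star,\zeta_f\}\,x/\sqrt\alpha$ | $\sqrt\alpha\min\{\zeta_\star,\zeta_f\}$ |
| (b) | $u=\gamma\sin x\sin y_1$ | $\gamma\sin\tau$ |
| (c) | $u=\gamma\sin x\,(1-\cos y_1)$ | $\gamma(1-\cos\tau)$ |
| (d) | $w=\gamma r^3\sin\frac xr\sin\frac{y_1}r$ | $\gamma\alpha r^2\lvert\sin\frac\tau r\rvert$ |
| (e) | $u=\gamma y_2,\ \ v=\gamma r^4\sin\frac xr\sin\frac{y_1}r\sin\frac{y_2}r$ | $\frac{\gamma^2}{\bar\mu}\alpha r^2\lvert\sin\frac\tau r\rvert$ |
| (f) | $u=\gamma\tau^2\sin\frac x\tau\,(1-\cos\frac{y_1}\tau)$ | $\gamma\tau(1-\cos1)$ |

**Regularity.** In (a)–(e), the $y$-gradients of $u,w$ and their derivatives of orders 2 and 3 are $O(\gamma)$. So are the derivatives of $v$ of orders 1 through 4. Also, $y^\star$ is bounded, so each hyper-objective is a coercive quadratic plus a bounded function. Thus Assumptions 1–3 hold for small $\gamma$. In (f), the first two derivatives of $u$ are $O(\gamma)$, which gives Assumptions 1 and 2.

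**Dissimilarity.** Only the first scenario needs checking. There $\operatorname{dis}(\nabla f)\le\sqrt\alpha\|\nabla w\|\le\zeta_f$, using $\sqrt\alpha r^2\le\zeta_f$ in (d). Both lower-level dissimilarities are at most

$$\sqrt\alpha\big(\bar\mu t+\|\nabla v\|+\|\nabla^2v\|\big)\le C\gamma\zeta_g\le\zeta_g,$$

using $\sqrt\alpha r^2\le\zeta_g$ in (e).

**Net heterogeneity.** The bracket in (4) vanishes in (c)–(f). In (a) and (b), its derivative has magnitude at most $\zeta_\star/\sqrt\alpha$. Assumption 5 follows.

### B.3 Proof of Theorem 1

Since $\max\{\zeta_f,\zeta_g\}\ge\zeta_\star/2$, row (a) or (b) gives error $\Omega(\delta\zeta_\star^2)$. Row (c) gives $\Omega(\tau^4)=\Omega(\delta^2\zeta_g^4)$.

If $\tau\le r$, row (d) or (e), for its value of $\zeta$, gives error at least a constant times

$$\alpha^2r^2\tau^2\asymp\delta^{5/2}\zeta_g^2\min\{\sqrt\delta,\zeta\}.$$

If $\tau>r$, row (c) already gives this bound, because $\tau^4\ge\alpha^2r^2\tau^2$. The largest of these five bounds is $\Omega(\delta\zeta_\star^2+\mathcal R)$.

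Row (f) has identical upper-level losses and zero net heterogeneity. It gives $\Omega(\tau^2)=\Omega(\delta\zeta_g^2)$, which proves the last statement. ∎

## C Lower Bound for the BR-FedBi Family (Theorem 2)

Applying AGG separately to three blocks defines an equivariant $(\delta,\kappa)$-robust rule on their concatenation. We therefore work with any such joint rule. We first force its output away from the affine hull of the honest inputs. This is a quantitative form of the simplex obstruction of Vaidya and Garg (2013). We may assume $\zeta_g>0$.

**The messages.** Let $M=\lceil8\kappa h\rceil$ if $\kappa\le1/8$, and $M=n$ otherwise. Since $\kappa\ge b/h$, we have $M\ge b$. Split $M$ clients into $k=\lceil M/b\rceil\le2M/b$ groups of size at most $b$.

Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^{k+1}$. For a small constant $\gamma>0$, put $t=\gamma\zeta_g/\sqrt{18\min\{\kappa,1\}}$. Set $d_i=t(\mathbf e_0+\mathbf e_l)$ for clients in group $l$, and $d_i=0$ for the others. Write

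$$(a_x,a,a_z)=\mathrm{AGG}\big((0,d_i,0)_{i\le n}\big).$$

Let $r$ be the largest distance from $a$ to the affine hull of $\{d_i:i\in S\}$, over sets $S$ of size $h$.

Some such set misses group $l$, so $|a_l|\le r$ for $1\le l\le k$. Every $d_i$ is orthogonal to $\mathbf e_0-\sum_{l\ge1}\mathbf e_l$, so $|a_0-\sum_{l\ge1}a_l|\le\sqrt{k+1}\,r$. Hence $a_0\le3kr$.

- Suppose $\kappa\le1/8$. Then $M\le h$ and $\pi:=M/h\in[8\kappa,9\kappa]$. Every $S$ of size $h$ has $\operatorname{dis}_S(d)^2\le2\pi t^2$. Robustness for a set containing all the groups gives $a_0\ge\pi t-\sqrt{2\kappa\pi}\,t\ge\pi t/2$. Thus $r\ge\pi t/(6k)\ge\delta t/12$.
- Suppose $\kappa>1/8$. Every $d_i$ has zeroth coordinate $t$, so $a_0\ge t-r$. Thus $r\ge t/(4k)\ge\delta t/8$. Also $\operatorname{dis}_S(d)^2\le2t^2$.

In both cases $r\ge\delta t/12$, and $\operatorname{dis}_S(d)\le\gamma\zeta_g$ for all $S$ of size $h$.

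**The problem.** Let $\mathcal H$ attain $r$. There is a unit vector $u$ with $\langle u,a-d_i\rangle=r$ for all $i\in\mathcal H$. Robustness gives $|a_x|,\|a_z\|,r\le\sqrt\kappa\,\gamma\zeta_g\le\gamma$. Choose $\sigma\in\{-1,1\}$ with $\sigma a_x\le0$. All clients, including the attackers, follow the protocol with

$$f_i=\gamma x^2+\sigma\gamma\sin x\,\sin\langle u,y\rangle-a_xx-\langle a_z,y\rangle,\qquad g_i=\frac\mu2\|y\|^2+\langle d_i-a,y\rangle.$$

For small $\gamma\le\mu$, Assumptions 1–4 hold with $\zeta_f=0$. For nonempty $S\subseteq\mathcal H$, the lower-level solution is $(a-d_S)/\mu$, so

$$\Phi_S'(x)=2\gamma x+\sigma\gamma\sin(r/\mu)\cos x-a_x.$$

This proves item 1. It also gives $|\Phi_{\mathcal H}'(0)|\ge\gamma\sin(r/\mu)\gtrsim\delta t$, which is item 3.

Next, $\ell_i-\ell_{\mathcal H}=\langle z^\star(x),d_i-d_{\mathcal H}\rangle$. The derivative of $z^\star$ is parallel to $u$, and $u$ is orthogonal to $d_i-d_{\mathcal H}$ for honest $i$. Hence $\zeta_\star=0$.

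**The iterates.** At the origin the messages are $(0,d_i,0)-(a_x,a,a_z)$, whose aggregate is zero by equivariance. So BR-FedBi does not move. While the state stays at the origin, the momenta of BR-FedBiM in each block are a common positive multiple of these messages. With exact derivatives, the estimates of BR-FedBiP equal the messages. Both algorithms therefore also have zero aggregates, and item 2 follows by induction. ∎

## D Convergence Analysis for BR-OrthoBi (Theorem 3)

### D.1 Proof Outline

We bound the aggregation error (Lemmas 2 and 3), the bias and dispersion of $\Psi$ (Lemma 4), and the tracking error (Lemma 5). A descent inequality then combines them.

**Notation.** Let $e_\diamond=\|\diamond-\diamond^\star(x)\|$ and $e=(e_y,e_Y,e_z,e_Z)^\top$. Put $P=e_y+e_Y$, $Q=e_z+e_Z$ and $c_\delta=8/(1-2\delta)$. We use $\varepsilon\le1$ and $\varepsilon\le\theta_j\le2$.

### D.2 Aggregation Error

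**Lemma 2.** *In any normed space, $\|\mathrm{AGG}_j(m)-m_{\mathcal H}\|\le c_\delta N_j(m)$.*

*Proof.* Let $S$ be the set that the rule averages.

For $j=1$, put $I=S\cap\mathcal H$. Then $|I|\ge n-2b$, $|\mathcal H\setminus I|\le b$, and

$$|I|\,(m_I-m_{\mathcal H})=-\sum_{i\in\mathcal H\setminus I}(m_i-m_{\mathcal H}).\tag{6}$$

Thus $\|m_I-m_{\mathcal H}\|\le N_1(m)/(1-2\delta)$. The same bound holds for $\|m_I-m_S\|$ by the minimality of $S$.

For $j=2$, let $d=\frac1h\sum_{i\in\mathcal H}\|m_i-m_{\mathcal H}\|$ and $R=\|m_\circ-m_{\mathcal H}\|$. Some honest input lies within $d$ of $m_{\mathcal H}$. The choice of $m_\circ$ and the triangle inequality give

$$nd\ge\sum_{i=1}^n\big(\|m_i-m_\circ\|-\|m_i-m_{\mathcal H}\|\big)\ge hR-2hd-bR.$$

Hence $R\le3d/(1-2\delta)$. The sets $S\setminus\mathcal H$ and $\mathcal H\setminus S$ have equal size, at most $b$. Each retained input is at least as close to $m_\circ$ as each discarded one. Therefore

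$$\|m_S-m_{\mathcal H}\|\le\frac2h\sum_{i\in\mathcal H\setminus S}\|m_i-m_\circ\|\le2N_2(m)+2\alpha R.$$

Finally, $\alpha d\le N_2(m)$, because the $b$ largest deviations have average at least $d$. ∎

**Lemma 3.** *At every $(x,y)$,*

$$N_j(\nabla_yg),\ N_j(\partial\nabla_yg)\lesssim\varepsilon,\qquad N_j(\nabla_yf),\ N_j(\nabla^2f),\ N_j(\partial^2\nabla_yg)\lesssim\theta_j.$$

*Consequently, at admissible states, $N_j(D_y),N_j(D_Y)\lesssim\varepsilon$ and $N_j(D_z),N_j(D_Z)\lesssim\theta_j$.*

*Proof.* The first two bounds follow from (3). The other three families are bounded by $L$, so (3) bounds their seminorms by $2\alpha L$. This settles $j=2$.

For $j=1$, put $\zeta=\zeta_f+\zeta_g$. The geometric mean of the two bounds in (3) gives $N_1(\nabla_yf)\lesssim\alpha^{3/4}\zeta^{1/2}$.

For the remaining two families, we use Landau's interpolation argument. Fix $T\subseteq\mathcal H$ with $|T|\le b$. Let $F=\frac1h\sum_{i\in T}(\Lambda_i-\Lambda_{\mathcal H})$, where $\Lambda_i$ is $\nabla f_i$ or $\partial\nabla_yg_i$. Then $\|F\|\le\sqrt\alpha\zeta$ everywhere, and $\partial F$ is $2\alpha L$-Lipschitz. Taylor's formula along any unit direction gives

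$$\|\partial F\|\le\inf_{t>0}\Big(\frac{2\sqrt\alpha\zeta}t+\alpha Lt\Big)\lesssim\alpha^{3/4}\zeta^{1/2}.$$

Each message is a sum of images of these five families under bounded linear maps common to all clients. Only the first two families enter $D_y$ and $D_Y$. This gives the last assertion. ∎

### D.3 Gradient Update Bias

**Lemma 4.** *At every admissible state,*

$$\|\Psi_{\mathcal H}-\nabla\Phi_{\mathcal H}\|\lesssim P\min\{1,P+Q\},\qquad N_j(\Psi-\psi)\lesssim\theta_jP+\varepsilon Q.$$

*Proof.* Fix $x$. The map $\Psi_i$ is affine in each of $Z,z,Y$ separately, and $\Psi_i(s^\star)=\psi_i$. Symmetry of the Hessian of $\mathcal L_i$ gives $\partial_z\Psi_i=D_{Y,i}^\top$ and $\partial_y\Psi_i=D_{Z,i}^\top$. Replace $Z,z,Y,y$ by their exact values, in that order. With $y_t=y^\star+t(y-y^\star)$, this yields

$$\begin{aligned}
\Psi_i-\psi_i={}&(Z-Z^\star)^\top D_{y,i}(y)+D_{Y,i}(y,Y)^\top(z-z^\star)\\
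&+(Y-Y^\star)^\top D_{z,i}(y,z^\star)+\int_0^1D_{Z,i}(y_t,Y^\star,z^\star,Z^\star)^\top(y-y^\star)\,dt.
\end{aligned}\tag{7}$$

Applying $N_j$ and Lemma 3 proves the second bound.

For the first, average (7) over $\mathcal H$. The four averaged messages are Lipschitz and vanish at $s^\star$. The first two are therefore $O(P)$. The last two are also bounded, so they are $O(\min\{1,e_y\})$. The total is $O(PQ+P\min\{1,P\})$, and $Q\lesssim1$ by admissibility. ∎

### D.4 Lower-Level Convergence

At an admissible state, let $e^+$ be the error vector after the exact steps $\diamond\mapsto\diamond-D_{\diamond,\mathcal H}/L$, with $x$ fixed. We claim that, componentwise,

$$e^+\le Ae,\tag{8}$$

where $A$ is lower triangular, with diagonal entries $1-\mu/L$ and a constant $C$ below the diagonal.

For $y$, this is the contraction of gradient descent. For $\diamond\in\{Y,z,Z\}$, write $D_{\diamond,\mathcal H}$ as $\nabla^2_{yy}g_{\mathcal H}\,(\diamond-\diamond^\star)$ plus its value at $\diamond=\diamond^\star$. That value is $O(e_y)$ for $Y$ and $z$, and $O(e_y+e_Y+e_z)$ for $Z$. Since $\|I-\nabla^2_{yy}g_{\mathcal H}/L\|\le1-\mu/L$, the claim follows.

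**Lemma 5.** *Along every run, there are numbers $r_k\ge0$ with $P^k\lesssim\varepsilon+r_k$, $Q^k\lesssim\theta_j+r_k$, and*

$$\sum_{k<K}r_k^2\lesssim\|e^0\|^2+\sum_{k<K}\big(\|x^{k+1}-x^k\|^2+\nu_k^2\big).$$

*Proof.* In any norm, $\mathcal P_\rho$ does not increase the distance to a point $w^\star$ with $\|w^\star\|\le\rho/2$. Indeed, if $\lambda=\rho/\|w\|<1$, then $\|w^\star\|\le\|w-w^\star\|$, and

$$\|\lambda w-w^\star\|\le\lambda\|w-w^\star\|+(1-\lambda)\|w^\star\|\le\|w-w^\star\|.$$

By (3), inexact messages add at most $(c_\delta+1)\nu_k$ to the bound of Lemma 2. Put $\xi_k=\|x^{k+1}-x^k\|+\nu_k$ and $\beta=(\varepsilon,\varepsilon,\theta_j,\theta_j)^\top$. Inequality (8), Lemmas 2 and 3, and the Lipschitz continuity of $s^\star$ give

$$e^{k+1}\le Ae^k+C\beta+C\xi_k\mathbf 1.$$

The matrix $A$ is nonnegative and has spectral radius $1-\mu/L$, so $\sum_k\|A^k\|\lesssim1$. Unrolling gives

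$$e^k\le C(I-A)^{-1}\beta+r_k\mathbf 1,\qquad r_k=\|A^k\|\|e^0\|+C\sum_{l<k}\|A^{k-1-l}\|\,\xi_l.\tag{9}$$

Since $(I-A)^{-1}$ is lower triangular, the first two entries of $(I-A)^{-1}\beta$ are $O(\varepsilon)$ and the last two are $O(\theta_j)$. Young's convolution inequality gives the bound on $\sum r_k^2$. ∎

### D.5 Proof of Theorem 3

Let $v^k=(x^k-x^{k+1})/\eta$. By Lemma 5, both bounds in Lemma 4 are $O(\varepsilon\theta_j+r_k)$. Lemma 2 then gives

$$\|v^k-\nabla\Phi_{\mathcal H}(x^k)\|\le c_\delta N_j(\psi(x^k))+C(\varepsilon\theta_j+r_k+\nu_k).\tag{10}$$

For $\eta\le1/(2L_\Phi)$, smoothness implies

$$\Phi_{\mathcal H}(x^{k+1})\le\Phi_{\mathcal H}(x^k)-\frac\eta2\|\nabla\Phi_{\mathcal H}(x^k)\|^2-\frac\eta4\|v^k\|^2+\frac\eta2\|v^k-\nabla\Phi_{\mathcal H}(x^k)\|^2.\tag{11}$$

Sum (11), and apply (10), Lemma 5 and $\|e^0\|^2\lesssim\Delta^0$:

$$\begin{aligned}
\sum_{k<K}\|\nabla\Phi_{\mathcal H}(x^k)\|^2+\Big(\frac12-C\eta^2\Big)\sum_{k<K}\|v^k\|^2\le{}&\frac{2\Delta^0}\eta+2c_\delta^2\sum_{k<K}N_j(\psi(x^k))^2\\
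&+C\Big(\Delta^0+K\varepsilon^2\theta_j^2+\sum_{k<K}\nu_k^2\Big).
\end{aligned}$$

Here $C$ does not depend on $\eta$. Choose $\eta$ with $C\eta^2\le1/2$, divide by $K$, and take expectations. The last statement of the theorem follows from (3). ∎

## E Bounds for Individual Problems (Theorem 4)

**Lower bound.** Let $T$ attain the maximum defining $\omega$, and put $S=\mathcal H\setminus T$. By (6), every family satisfies $\|m_S-m_{\mathcal H}\|\lesssim N_1(m)$. Since $\psi_{\mathcal H}(x^\star)=0$, the same identity gives $\|\psi_S(x^\star)\|\ge\omega$.

Fix any $x$, and let $s$ be the exact state of the problem $(f_S,g_S)$ at $x$. By Lemma 1, it is admissible, $D_{\diamond,S}=0$ for $\diamond\in\{y,Y,z,Z\}$, and $\Psi_S=\nabla\Phi_S(x)$. Hence $\|D_{\diamond,\mathcal H}\|\lesssim N_1(D_\diamond)$ at this state.

Inequality (8) and Lemma 3 now give $e\le Ae+C\beta$, with $j=1$. As in (9), $P\lesssim\varepsilon$ and $Q\lesssim\theta_1$. Lemma 4 yields

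$$\|\nabla\Phi_S(x)-\psi_S(x)\|\le\|\Psi_{\mathcal H}-\psi_{\mathcal H}\|+CN_1(\Psi-\psi)\lesssim\varepsilon\theta_1.\tag{12}$$

Give all $b$ clients outside $\mathcal H$ the losses $(f_S,g_S)$, and let everyone follow the protocol. The server cannot distinguish the honest set $\mathcal H$ from a set $\mathcal H'$ consisting of $S$ and $|T|$ of these clients. The hyper-objective of $\mathcal H'$ is $\Phi_S$.

Averaging preserves the regularity of the losses. Minkowski's and Jensen's inequalities give $\operatorname{dis}_{\mathcal H'}\le2\operatorname{dis}_{\mathcal H}$. For Euclidean norms the factor is one, because the mean minimizes squared deviation. By (12), $\nabla\Phi_S-\nabla\Phi_{\mathcal H}$ is bounded, so strong convexity of $\Phi_{\mathcal H}$ makes $\Phi_S$ bounded below. The new problem thus satisfies the stated assumptions.

For every $x$, strong convexity gives $\|x-x^\star\|\le\|\nabla\Phi_{\mathcal H}(x)\|/\lambda$. Applying (12) at $x^\star$, we obtain

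$$\omega-C\varepsilon\theta_1\le\|\nabla\Phi_S(x^\star)\|\le\|\nabla\Phi_S(x)\|+\frac{L_\Phi}\lambda\|\nabla\Phi_{\mathcal H}(x)\|.$$

Thus $\omega^2\lesssim\|\nabla\Phi_S(\hat x)\|^2+\|\nabla\Phi_{\mathcal H}(\hat x)\|^2+\mathcal R$. Taking expectations proves item 1.

**Upper bound.** For any $T\subseteq\mathcal H$ with $|T|\le b$, put

$$\tilde f=\frac1h\sum_{i\in T}(f_i-f_{\mathcal H}),\qquad\tilde G=\frac1h\sum_{i\in T}\nabla_y(g_i-g_{\mathcal H}).$$

By (2), with all terms evaluated at $(x,y^\star(x))$,

$$\frac1h\sum_{i\in T}(\psi_i-\psi_{\mathcal H})=\nabla_x\tilde f+Y^{\star\top}\nabla_y\tilde f+(\partial_x\tilde G+\partial_y\tilde G\,Y^\star)^\top z^\star+Z^{\star\top}\tilde G.$$

By Lemma 3, $\nabla\tilde f$, $\tilde G$ and $\partial\tilde G$ are $O(\theta_1)$-Lipschitz, and $\nabla_y\tilde f$, $\tilde G$ and $\partial\tilde G$ have norm $O(\theta_1)$. Lemma 1 then shows that the right-hand side is $O(\theta_1)$-Lipschitz in $x$. Maximizing over $T$ gives

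$$N_1(\psi(x))\le\omega+C\theta_1\|x-x^\star\|\le\omega+\frac{C\theta_1}\lambda\|\nabla\Phi_{\mathcal H}(x)\|.$$

Insert this into Theorem 3, whose bound is finite because $N_1(\psi)$ is uniformly bounded. For $\theta_1$ below a sufficiently small constant, the gradient term is absorbed into the left-hand side. This proves item 2. ∎
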